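\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\renewcommand{\phi}{\varphi}
\newcommand{\atm}{\mathit{Atm}_0}
\newcommand{\val}{\mathit{Val}}
\newcommand{\agt}{\mathit{Agt}}
\newcommand{\dir}{\mathit{Dir}}
\newcommand{\cl}{\mathit{Cl}}
\newcommand{\tv}[1]{\mathsf{t}(#1)}
\newcommand{\allins}{\Box_{\mathtt{I}}}
\newcommand{\someins}{\Diamond_{\mathtt{I}}}
\newcommand{\allnext}{\Box_{\mathtt{T}}}
\newcommand{\somenext}{\Diamond_{\mathtt{T}}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\plc}{\textsf{PLC}}
\newcommand{\lang}{\mathcal{L}_\mu}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\cur}{\mathrm{cur}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{A Decidable Fixpoint Logic of ``Black Box'' Classifiers with Finite Input Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
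\titlerunning{A Decidable Fixpoint Logic of ``Black Box'' Classifiers}
\institute{}
\maketitle

\begin{abstract}
A black box classifier can be described in a product modal logic, with one dimension for its inputs and one for what is known about it. We extend this description to several agents, to change over time and to nested fixpoints. The only restriction is that quantification over inputs applies to formulas without free fixpoint variables. In the resulting logic, finite input spaces obey laws that infinite ones violate. We prove that satisfiability over finite input spaces of unbounded size is decidable: it lies in co2NEXPTIME and is 2EXPTIME-hard. Decidability extends, under the same restriction, to the product of the modal $\mu$-calculus with S5 over finite S5 domains. The proof solves population games in which every token must satisfy a parity condition, by means of the Graham--Rothschild theorem. We also show that if states are identified with their classifiers, the logic is undecidable already for two agents and without fixpoints.
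\end{abstract}

\section{Introduction}

An automatic decision is explained by someone to someone else \cite{Miller}, and the two rarely know the same things about the classifier. Logical work on explanation has mostly dealt with a single, fully known classifier \cite{DH,INM}. Liu and Lorini \cite{LL} proposed to model a black box as the set of classifiers that an agent cannot rule out. Their logic \plc\ has one modality ranging over input instances and another ranging over classifiers. They left for future work its extension to several agents who exchange information in an explanatory dialogue.

Such an extension calls for fixpoints. Common knowledge is a fixpoint, and a guarantee such as ``an instance that keeps being rejected keeps receiving explanations'' needs two nested ones. Fixpoints raise a difficulty that \plc\ does not have. A real classifier has finitely many features, although a general claim about classifiers should not depend on how many. In \plc\ this is harmless, since every satisfiable formula has a model with finitely many instances. With fixpoints this is no longer so (Example~\ref{ex:fair}). To reason about real classifiers we must therefore decide whether a formula has a model with \emph{some finite number} of instances.

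This is the finite-domain problem for products with S5, that is, for one-variable first-order modal logics. Over arbitrary domains, such logics are decidable for common knowledge, dynamic logic and forms of branching time \cite{SWZ,GKWZ,HWZ02}. Adding counting to transitive closure makes them undecidable over constant domains \cite{AHKMW}. Over finite domains, Hodkinson, Wolter and Zakharyaschev settled the case of linear time \cite{HWZ00}. In a branching model, one finite set of instances has to serve all branches at once. To our knowledge, no decision procedure for this case was available for the $\mu$-calculus.

The closest work on the combinatorial side is the population control problem of Bertrand, Dewaskar, Genest, Gimbert and Godbole \cite{BDGGG}. One player chooses actions, the other moves $N$ tokens in an automaton, and the question is whether the first wins for every $N$. They solve it for a reachability objective, by recording only which states and transitions the tokens use. Explorable automata \cite{HK} give related games, in which \emph{some} token must follow an accepting run. We need games in which \emph{every} token must satisfy a parity condition. There, the states and transitions in use do not tell the first player enough (Example~\ref{ex:order}).

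Our main idea is that a little more information always suffices. Number the tokens, and list the occupied states in the order of their least tokens. We show that if the first player wins for every $N$, then he has a single winning strategy that reads only this list. There are finitely many such strategies, and each can be tested by a reachability check. The tool is the Graham--Rothschild theorem \cite{GR}. Ramsey arguments have served before to make algorithms depend only on the order of identifiers, for instance in \cite{NS}.

Section~\ref{sec:lang} defines the logic. Section~\ref{sec:dec} proves decidability, gives upper and lower complexity bounds, and shows that identifying states with classifiers makes the logic undecidable. Section~\ref{sec:app} applies the logic to explanation over time, and Section~\ref{sec:dyn} adds the update operators of \cite{LL}.

\section{Language and Semantics}\label{sec:lang}

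Fix a countably infinite set $\atm$ of features, a finite set $\val$ of output values containing $0$ and $1$, and a finite nonempty set $\agt$ of agents. Formulas are built as follows:
\[
\phi ::= p \mid \tv{x} \mid Z \mid \neg\phi \mid \phi\wedge\phi \mid \allins\phi \mid \K_i\phi \mid \allnext\phi \mid \mu Z.\phi ,
\]
where $p\in\atm$, $x\in\val$, $i\in\agt$ and $Z$ is a fixpoint variable. In $\mu Z.\phi$, every free occurrence of $Z$ in $\phi$ lies under an even number of negations. A \emph{sentence} is a formula without free variables, and \emph{$\allins$ may be applied only to sentences}. The set of sentences is $\lang$. We write $\someins$, $\hK_i$, $\somenext$ and $\nu$ for the duals of $\allins$, $\K_i$, $\allnext$ and $\mu$.

\begin{definition}\label{def:sys}
A \emph{classifier system} is a tuple $\Gamma=(S,W,(\sim_i)_{i\in\agt},\to,(f_w)_{w\in W})$. Here $S\subseteq 2^{\atm}$ is a nonempty set of instances, $W$ is a nonempty set of states, each $\sim_i$ is an equivalence relation on $W$, $\to$ is a binary relation on $W$, and $f_w:S\longrightarrow\val$ is the classifier in use at $w$. The system is \emph{finite-input} if $S$ is finite.
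\end{definition}

The relation $\sim_i$ describes the uncertainty of agent $i$. The relation $\to$ describes one step of a process, such as a round of dialogue or of retraining. The set $W$ may be infinite even when $S$ is finite. Two states may carry the same classifier and differ in what the agents know about it.

\begin{definition}[Satisfaction relation]
Let $s\in S$, and let $\eta$ assign subsets of $W$ to variables. The set $\sem{\phi}^s_\eta\subseteq W$ is defined by the usual Boolean clauses and by:
\begin{align*}
\sem{p}^s_\eta &= \{w : p\in s\}, \qquad \sem{\tv{x}}^s_\eta = \{w : f_w(s)=x\}, \qquad \sem{Z}^s_\eta=\eta(Z),\\
\sem{\allins\phi}^s_\eta &= \textstyle\bigcap_{s'\in S}\sem{\phi}^{s'}_\eta,\\
\sem{\K_i\phi}^s_\eta &= \{w : w'\in\sem{\phi}^s_\eta \text{ whenever } w\sim_i w'\},\\
\sem{\allnext\phi}^s_\eta &= \{w : w'\in\sem{\phi}^s_\eta \text{ whenever } w\to w'\},\\
\sem{\mu Z.\phi}^s_\eta &= \textstyle\bigcap\{U\subseteq W : \sem{\phi}^s_{\eta[Z:=U]}\subseteq U\}.
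\end{align*}
For a sentence $\phi$ we write $(\Gamma,s,w)\models\phi$ if $w\in\sem{\phi}^s_\eta$.
\end{definition}

A sentence is \emph{finitely satisfiable} if it holds at some instance and state of a finite-input system. It is \emph{finitely valid} if its negation is not finitely satisfiable.

The language of \plc\ is the fragment with one agent and without $\allnext$ and $\mu$. Common knowledge of $\phi$ in a group $G$ is $\nu Z.(\phi\wedge\bigwedge_{i\in G}\K_iZ)$. For a \emph{fixed} finite $S$, the operator $\allins$ is a finite conjunction and the logic reduces to the ordinary $\mu$-calculus. The difficulty is that no bound on $S$ is given.

\section{Decidability and Complexity}\label{sec:dec}

We first replace systems by finite families of labelled trees, and these by a game with tokens. We then solve the game for all numbers of tokens at once. The section ends with the complexity bounds and the undecidable variant.

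\subsection{Alternative Tree Semantics}

Fix $\phi\in\lang$. Let $\cl$ consist of $\phi$, its features, all decision atoms $\tv{x}$, the sentences $\allins\psi$ and $\psi$ for every subformula $\allins\psi$ of $\phi$, and a new atom $\mathsf{end}$. For $\psi\in\cl$, let $\psi^\flat$ be the ordinary $\mu$-calculus sentence obtained by reading the maximal subformulas of the form $\allins\chi$ as atoms.

Let $\dir=\agt\cup\{\mathtt{c},\mathtt{n}\}$, where $\mathtt c$ and $\mathtt n$ stand for ``first child'' and ``next child''. A \emph{labelling} is a map $L:\dir^*\longrightarrow 2^{\cl}$. It determines a Kripke model $M_L$ on the tree $\dir^*$, with valuation $L$ and the following relations:
\begin{itemize}
\item[-] $\sim_i$ is the least equivalence relation such that $v\sim_i vi$ for all nodes $v$;
\item[-] if $\mathsf{end}\notin L(v)$, the $\to$-successors of $v$ are the nodes $v\mathtt{c}\mathtt{n}^k$ with $k\geq0$; otherwise $v$ has none.
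\end{itemize}

\begin{definition}
A labelling $L$ is \emph{correct} if all nodes carry the same features, each node carries exactly one decision atom, and for all $\psi\in\cl$ and all nodes $v$ we have $\psi\in L(v)$ iff $(M_L,v)\models\psi^\flat$.

A \emph{profile} is a nonempty set $P\subseteq 2^{\cl}$ whose members agree on $\mathsf{end}$ and such that, for all $a\in P$ and $\allins\psi\in\cl$, we have $\allins\psi\in a$ iff $\psi$ belongs to every member of $P$.
\end{definition}

A correct labelling describes the system from the point of view of one instance. Profiles are the only link between different instances.

\begin{theorem}\label{thm:tree}
The sentence $\phi$ is finitely satisfiable iff there are $N\geq1$ and correct labellings $L_1,\dots,L_N$ such that $\{L_1(v),\dots,L_N(v)\}$ is a profile for every node $v$, and $\phi\in L_j(\varepsilon)$ for some $j$.
\end{theorem}
\begin{proof}
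Suppose that such labellings exist. They agree on $\mathsf{end}$, so the models $M_{L_j}$ have the same relations. Take these relations on $W=\dir^*$. Choose distinct features $p_1,\dots,p_N$ not occurring in $\phi$, and let the instance $s_j$ consist of $p_j$ and the features carried by $L_j$. Put $f_v(s_j)=x$ iff $\tv{x}\in L_j(v)$. By induction on the length of a sentence $\psi\in\cl$, we have $(\Gamma,s_j,v)\models\psi$ iff $\psi\in L_j(v)$. For $\psi=\allins\chi$ this follows from the profile condition. Otherwise it follows from correctness and the induction hypothesis for the maximal $\allins$-subformulas of $\psi$.

Conversely, let $(\Gamma,s_0,w_0)\models\phi$ with $S$ finite. Each $s\in S$ gives a Kripke model $M_s$ on $W$, in which a sentence of $\cl$, read as an atom, holds at $w$ iff it is true at $(\Gamma,s,w)$. For each $s$ and each sentence $\psi\in\cl$, fix positional strategies for the verifier in the evaluation games of $\psi^\flat$ and $\neg\psi^\flat$ on $M_s$, winning wherever she can win \cite{EJ}. Close $\{w_0\}$ under the moves of these finitely many strategies. This gives a countable set $W_0$. Restricting $M_s$ to $W_0$ preserves the truth value of each $\psi^\flat$, since the strategies remain available.

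We define $h:\dir^*\longrightarrow W_0$ from the root downwards, with $h(\varepsilon)=w_0$. If $v$ does not end in $i$, let $h(vi),h(vii),\dots$ enumerate, with repetitions, the $\sim_i$-class of $h(v)$ in $W_0$. If $h(v)$ has $\to$-successors in $W_0$, let $h(v\mathtt c),h(v\mathtt{cn}),h(v\mathtt{cnn}),\dots$ enumerate them. Send all remaining nodes to $w_0$. Let $L_s(v)$ consist of the sentences of $\cl$ true at $(\Gamma,s,h(v))$, together with $\mathsf{end}$ if $h(v)$ has no successor in $W_0$.

The map $h$ is a bounded morphism from $M_{L_s}$ to the restriction of $M_s$. The $\mu$-calculus is invariant under bisimulation, so $L_s$ is correct. The sets $\{L_s(v):s\in S\}$ are profiles by the semantics of $\allins$, and $\phi\in L_{s_0}(\varepsilon)$.\qed
\end{proof}

\subsection{Token Games}

Write $[N]=\{1,\dots,N\}$. We regard a word $g$ of length $N$ as a map on $[N]$. Its \emph{support} is the set of its letters.

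\begin{definition}
A \emph{token arena} consists of a finite set $Q$ of places, a finite set $\dir$ of directions, a relation $\to_d$ on $Q$ for each $d\in\dir$, priorities $\Omega:Q\longrightarrow\mathbb N$, and families $\mathcal P_0\subseteq\mathcal P$ of nonempty subsets of $Q$.

A \emph{configuration} of the \emph{$N$-token game} is a word $g\in Q^N$ with support in $\mathcal P$. Eve first chooses a configuration with support in $\mathcal P_0$. At a configuration $g$, Adam chooses a direction $d$, and Eve chooses a configuration $g'$ such that $g(j)\to_d g'(j)$ for all $j\in[N]$. If she cannot, she loses. She wins an infinite play if, for every token $j$, the largest priority that $j$ visits infinitely often is even.
\end{definition}

\begin{lemma}\label{lem:arena}
From $\phi$ one can compute in exponential time the places, relations and priorities of a token arena such that $\phi$ is finitely satisfiable iff Eve wins the $N$-token game for some $N$. Membership in $\mathcal P$ and $\mathcal P_0$ can be tested in time exponential in $|\phi|$.
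\end{lemma}
\begin{proof}
The correct labellings are recognized by a two-way alternating parity tree automaton with polynomially many states. It visits every node and checks the conditions on features and decision atoms. For each $\psi\in\cl$ it then runs the evaluation game of $\psi^\flat$ or of $\neg\psi^\flat$, according to the label. A modal step is carried out as a walk in the tree, and a player who never ends such a walk loses. To walk upwards along $i$-edges the automaton reads the last letter of the current node, which we supply as an auxiliary label.

By Vardi's theorem \cite{Vardi}, a two-way alternating parity tree automaton can be turned in exponential time into an equivalent nondeterministic one. The latter can generate the auxiliary labels itself. Let $Q$ be its set of transitions $(z,a,(z_d)_{d\in\dir})$, where $z$ is the source state and $a$ is the letter read. Such a transition has the priority of $z$, and it is $\to_d$-related to every transition with source $z_d$.

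A set of transitions is in $\mathcal P$ if its letters form a profile. It is in $\mathcal P_0$ if, in addition, all its sources are initial and one of its letters contains $\phi$. A strategy with which Eve is never stuck assigns a configuration $g_v$ to each $v\in\dir^*$. It is winning exactly when each map $v\mapsto g_v(j)$ is an accepting run. The claim follows from Theorem~\ref{thm:tree}.\qed
\end{proof}

The next example shows why the abstraction of \cite{BDGGG} does not suffice for these games.

\begin{example}\label{ex:order}
Take places $a,l,r,\mathit{good},\mathit{bad}$, where $\mathit{good}$ has priority $2$, $\mathit{bad}$ has priority $1$, and the others have priority $0$. The allowed supports are $\{a\}$, which is initial, $\{l,r\}$ and $\{\mathit{good},\mathit{bad}\}$. In both of two directions, tokens go from $a$ to $l$ or $r$, and from $\mathit{good}$ and $\mathit{bad}$ back to $a$. One direction sends $l$ to $\mathit{good}$ and $r$ to $\mathit{bad}$, and the other does the opposite.

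Adam wins for every $N$ by always sending token $1$ to $\mathit{bad}$. But suppose that he sees only which places and edges have been used. Then he learns nothing from Eve's moves, so his directions are fixed in advance. Eve defeats any such strategy with two tokens that take turns visiting $\mathit{good}$.
\end{example}

\subsection{Uniform Strategies}

The \emph{signature} $\sig(g)$ of a word $g$ is obtained by keeping only the first occurrence of each letter. For example, $\sig(babca)=bac$. A \emph{uniform strategy} is a map $\sigma$ from signatures over $Q$ to $\dir$. It tells Adam to play $\sigma(\sig(g))$ at $g$, whatever the number of tokens.

A surjection $h:[N]\longrightarrow[n]$ is \emph{rigid} if $\min h^{-1}(1)<\dots<\min h^{-1}(n)$. Passing from $g$ to $g\circ h$ replaces each token $j$ by the copies $h^{-1}(j)$, and the first copies keep their order. Three facts are immediate:
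\begin{description}
\item[(R1)] compositions of rigid surjections are rigid;
\item[(R2)] $\sig(g\circ h)=\sig(g)$ for every rigid $h$;
\item[(R3)] every nonempty word $g$ equals $\sig(g)\circ r$ for some rigid $r$.
\end{description}

We use two known results. The first is the Graham--Rothschild theorem \cite{GR}, in its form for partitions.
\begin{description}
\item[(GR)] For all positive integers $k\leq n$ and $c$ there is $N$ with the following property. For every colouring of the rigid surjections $[N]\longrightarrow[k]$ with $c$ colours, there is a rigid $h:[N]\longrightarrow[n]$ such that all maps $r\circ h$, with $r:[n]\longrightarrow[k]$ rigid, have the same colour.
\end{description}
The second is that games on finite graphs with a Rabin objective are determined, and that the player who has this objective can win positionally whenever he can win \cite{Klarlund,Zielonka}. Adam's objective is of this kind. It says that, for some token and some odd $p$, the token visits priority $p$ infinitely often and larger priorities finitely often.

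\begin{theorem}\label{thm:uniform}
If Adam wins the $N$-token game for every $N$, then one uniform strategy wins all these games.
\end{theorem}
\begin{proof}
Let $m=|Q|$ and fix $n\geq m$. We first find a uniform strategy that wins the $n$-token game. Put $c=|\dir|^{m!}$ and $N_0=n$. For $k=1,\dots,m$, let $N_k$ be the number given by (GR) for $k$, $N_{k-1}$ and $c$. Let $N=N_m$. Let $\rho$ be a positional winning strategy for Adam in the $N$-token game, extended arbitrarily to a map $Q^N\longrightarrow\dir$.

For $k\leq m$, colour a rigid $r:[N]\longrightarrow[k]$ by the function
\[
\iota\longmapsto\rho(\iota\circ r),
\]
where $\iota$ ranges over the signatures of length $k$. There are at most $c$ colours.

Apply (GR) with $k=m$ to obtain $h_m:[N_m]\longrightarrow[N_{m-1}]$. Then, for $k=m-1,\dots,1$, give each rigid $r:[N_k]\longrightarrow[k]$ the colour of $r\circ h_{k+1}\circ\dots\circ h_m$, and apply (GR) to obtain $h_k:[N_k]\longrightarrow[N_{k-1}]$. Let $h=h_1\circ\dots\circ h_m$. By (R1), $h:[N]\longrightarrow[n]$ is rigid, and for each $k\leq m$ the colour of $r\circ h$ is the same for all rigid $r:[n]\longrightarrow[k]$.

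We may therefore define $\sigma(\iota)=\rho(\iota\circ r\circ h)$, using any rigid $r:[n]\longrightarrow[\,|\iota|\,]$. By (R3),
\[
\sigma(\sig(g))=\rho(g\circ h)\qquad\text{for all } g\in Q^n .
\]
Let $g_0,g_1,\dots$ be an infinite play of the $n$-token game that follows $\sigma$. Composition with $h$ preserves supports and legal moves. So $g_0\circ h,g_1\circ h,\dots$ is a play of the $N$-token game, and it follows $\rho$. Some token $j$ violates the parity condition in it. The token $h(j)$ visits the same places in the original play, so Adam wins that play too.

Thus for every $n\geq m$ some uniform strategy wins the $n$-token game. There are finitely many uniform strategies, so one of them wins for infinitely many $n$. Finally, a uniform strategy that wins with $n$ tokens also wins with $n'\leq n$ tokens. Indeed, by (R2), a play that defeats it with $n'$ tokens can be composed with a rigid surjection $[n]\longrightarrow[n']$ to defeat it with $n$.\qed
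\end{proof}

It remains to test a given uniform strategy against all $N$. The next lemma lets us join pieces of play that use different numbers of tokens.

\begin{lemma}\label{lem:amalgam}
If two nonempty words $u$ and $v$ have the same signature, then $u\circ h=v\circ h'$ for some rigid surjections $h$ and $h'$.
\end{lemma}
\begin{proof}
Let the signature be $a_1\cdots a_k$. Write $u=a_1u_1\cdots a_ku_k$ and $v=a_1v_1\cdots a_kv_k$, where $u_i$ and $v_i$ use only the letters $a_1,\dots,a_i$. Put $w=a_1u_1v_1\cdots a_ku_kv_k$. Let $h$ send each position of $w$ that comes from $u$ to its original position. Let it send each position inside some $v_i$ to the first occurrence of the same letter in $u$. That position of $u$ is already the image of an earlier position of $w$, so $h$ is rigid. Moreover $w=u\circ h$. The map $h'$ is defined symmetrically.\qed
\end{proof}

\begin{theorem}\label{thm:check}
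Given a token arena with $m$ places and a uniform strategy $\sigma$, one can decide whether $\sigma$ wins the $N$-token game for every $N$. This takes time $2^{m^{O(1)}}$, counting each test of membership in $\mathcal P$ or $\mathcal P_0$ as one step.
\end{theorem}
\begin{proof}
We let tokens remember where they stood at one chosen moment, and the largest priority they have seen since. Let $A=Q\cup(Q\times Q\times\Omega(Q))$. The current place of a letter is given by $\cur(q)=q$ and $\cur(q_0,q,p)=q$. Whenever $q\to_d q'$, put
\[
q\leadsto_d q',\qquad q\leadsto_d(q,q',\Omega(q')),\qquad (q_0,q,p)\leadsto_d(q_0,q',\max\{p,\Omega(q')\}).
\]
A \emph{record} is a word $g$ over $A$ such that $\cur\circ g$ is a configuration and the letters of $g$ are either all places or all triples. It is \emph{initial} if its letters are places and its support is in $\mathcal P_0$. It is \emph{closed} if each of its letters has the form $(q,q,p)$ with $p$ even. These properties depend only on $\sig(g)$.

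For records of equal length, write $g\Rightarrow g'$ if $g(j)\leadsto_d g'(j)$ for all $j$, where $d=\sigma(\sig(\cur\circ g))$. By (R2), for every rigid $h$,
\begin{equation}\label{eq:clone}
g\Rightarrow g'\quad\text{iff}\quad g\circ h\Rightarrow g'\circ h .
\end{equation}

\emph{Step 1: Eve defeats $\sigma$ for some $N$ iff a closed record is $\Rightarrow$-reachable from an initial one.}
A path to a closed record describes a finite play that ends with a nonempty loop. The loop returns every token to its starting place, and the largest priority of each token on it is even. Since $\sigma$ depends only on the current configuration, Eve can repeat the loop forever and win.

Conversely, take a play that follows $\sigma$ and is won by Eve. From some time on, each token visits only priorities that it visits infinitely often. Some configuration occurs infinitely often after that time. Choose two such occurrences, so far apart that every token visits its largest recurring priority between them. Switching to triples at the first occurrence gives a closed record at the second.

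\emph{Step 2: this reachability can be decided on signatures.}
Let $G$ be the graph whose vertices are the signatures of records, with an edge from $\sig(g)$ to $\sig(g')$ whenever $g\Rightarrow g'$. Every $\Rightarrow$-path gives a path in $G$.

We show by induction on length that every path in $G$ arises in this way. Suppose that $g_0\Rightarrow\dots\Rightarrow g_t$ gives the first $t$ edges and that $g\Rightarrow g'$ gives the next one. Then $\sig(g_t)=\sig(g)$. By Lemma~\ref{lem:amalgam}, $g_t\circ h=g\circ h'$ for some rigid $h$ and $h'$. By \eqref{eq:clone},
\[
g_0\circ h\Rightarrow\dots\Rightarrow g_t\circ h\Rightarrow g'\circ h',
\]
and by (R2) this path has the required signatures. Hence Eve defeats $\sigma$ for some $N$ iff $G$ has a path from an initial vertex to a closed one.

\emph{Step 3: $G$ can be computed.}
If $g\Rightarrow g'$, apply (R3) to the word of pairs $(g(j),g'(j))$. This gives $g=u\circ r$ and $g'=u'\circ r$, where $r$ is rigid and $u,u'$ have length at most $|A|^2$. By \eqref{eq:clone} and (R2), $u\Rightarrow u'$ gives the same edge. So it suffices to inspect words of length at most $|A|^2$. As $|A|\leq m+m^3$, the time bound follows.\qed
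\end{proof}

\begin{corollary}\label{cor:tokens}
It is decidable whether Eve wins the $N$-token game of a given arena for some $N$.
\end{corollary}
\begin{proof}
By determinacy and Theorem~\ref{thm:uniform}, she wins for no $N$ iff some uniform strategy wins for all $N$. Each of the finitely many uniform strategies can be tested by Theorem~\ref{thm:check}.\qed
\end{proof}

\subsection{Complexity Results}

We can now state the main result.

\begin{theorem}\label{thm:main}
Finite satisfiability of $\lang$-sentences is decidable. It is in co2NEXPTIME.
\end{theorem}
\begin{proof}
The arena of Lemma~\ref{lem:arena} has $m=2^{|\phi|^{O(1)}}$ places. The sentence $\phi$ is not finitely satisfiable iff some uniform strategy wins for all $N$. Such a strategy is a table with at most $m\cdot m!$ entries. We guess it and apply Theorem~\ref{thm:check}.\qed
\end{proof}

The numbers supplied by (GR) play no part in the algorithm. The method also applies to full input spaces, and to problems that do not mention classifiers.

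\begin{corollary}\label{cor:variants}
The following problems are decidable.
\begin{enumerate}
\item Does a given $\phi\in\lang$ have a model with $S=2^X$, for some finite set $X$ containing the features of $\phi$?
\item Does a given sentence of the product of the modal $\mu$-calculus with S5 have a model with a finite S5 component? Here atoms are interpreted arbitrarily, and the S5 modality is applied only to sentences.
\item Given a monadic second-order formula $\theta(Y)$, is the infinite binary tree a union of finitely many sets that satisfy $\theta$?
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), require in $\mathcal P_0$ that every valuation of the features of $\phi$ occurs. Given labellings as in Theorem~\ref{thm:tree}, repeat some of them until each valuation occurs exactly $2^k$ times, for a common $k$. Distinguish these copies by the subsets of $k$ new features.

For (2), let $\cl$ contain the atoms of the sentence, and drop the conditions on features and decision atoms from the definition of a correct labelling. Use one pair of directions and one atom $\mathsf{end}$ for each accessibility relation. The proofs are unchanged.

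For (3), translate $\theta$ into a nondeterministic parity tree automaton reading characteristic functions of sets \cite{Rabin,EJ}. Form the arena of its transitions as in Lemma~\ref{lem:arena}. Let $\mathcal P$ contain the sets in which some transition reads $1$, and let $\mathcal P_0$ contain those among them whose sources are all initial.\qed
\end{proof}

Item (2) covers the corresponding products of PDL and CTL$^*$ with S5, with the S5 modality applied to state formulas.

The lower bound uses a standard encoding of alternating machines. A similar bound for an S5 description logic appears in \cite{ALT}. We include a proof because our only atoms that vary between states are the decision atoms.

\begin{theorem}\label{thm:hard}
Finite satisfiability of $\lang$-sentences is 2EXPTIME-hard, already for one agent.
\end{theorem}
\begin{proof}
We reduce from acceptance by alternating Turing machines in exponential space \cite{CKS}. Configurations are words of length $2^n$ over an alphabet $\Sigma$, with $n$ polynomial in the input. We assume that all computations halt and that each non-halting configuration has two successors, numbered $0$ and $1$. Cell $j$ of successor $c$ is a function $\delta_c$ of cells $j-1,j,j+1$, with indices modulo $2^n$.

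Use $n$ features to give each instance an address $\mathit{ad}$. Take further features $r_\alpha$ for $\alpha\in\Sigma$, and $e_0,\dots,e_n$. The sentences $y_k=\someins(e_k\wedge\tv1)$ give each state a bit $y_0$ and a pointer $\mathit{pt}=y_1\cdots y_n$. Equations such as $\mathit{ad}=\mathit{pt}+1$ are Boolean formulas of polynomial size. Put $H_k\alpha=\someins(\mathit{ad}=\mathit{pt}+k\wedge r_\alpha\wedge\tv1)$. Let $\chi$ be the conjunction of the following, over all $\alpha,\beta,\gamma\in\Sigma$ and $c\in\{0,1\}$:
\begin{enumerate}
\item $\hK(\mathit{ad}=\mathit{pt})\wedge\someins(\mathit{ad}=\mathit{pt}+1\wedge r_\alpha)\wedge(r_\alpha\wedge\tv1\to\K\tv1)$;
\item $H_{-1}\alpha\wedge H_0\beta\wedge H_1\gamma\wedge\mathit{ad}=\mathit{pt}\wedge r_{\delta_c(\alpha,\beta,\gamma)}\to\K\allnext(y_0=c\to\tv1)$;
\item $H_0\alpha\to\somenext y_0\wedge\somenext\neg y_0$, or $H_0\alpha\to\somenext\top$, or $\neg H_0\alpha$, when $\alpha$ shows a universal, an existential or a rejecting machine state, respectively.
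\end{enumerate}
Say that a state \emph{stores} a configuration $C$ if, for each $j$, its classifier outputs $1$ on all instances with address $j$ and feature $r_{C(j)}$. A sentence $\mathit{init}$ of polynomial size says that the initial configuration is stored. We take the sentence
\[
\mathit{init}\wedge\nu Z.(\allins\chi\wedge\K Z\wedge\allnext Z).
\]

Suppose that it holds, and consider the states reachable by $\sim$ and $\to$. By (1), there is an instance for every address and symbol, and every $\sim$-class contains every pointer. Also by (1), if one state of a class stores $C$, then all do. If $C$ is not halting, then by (2) every $\to$-successor of the class with $y_0=c$ stores successor $c$ of $C$. By (3) and induction on the height of the computation tree, the machine accepts from every stored configuration.

Conversely, suppose that the machine accepts. Take one instance for each pair of an address and a symbol, and the instances $\{e_k\}$. The states are the triples $(C,c,j)$ such that the machine accepts from $C$. The classifier of $(C,c,j)$ outputs $1$ on just the instances needed to store $C$ and to make $y_0=c$ and $\mathit{pt}=j$, and it outputs $0$ elsewhere. States with the same $C$ are $\sim$-related. Put $(C,c,j)\to(C',c',j')$ iff $C'$ is successor $c'$ of $C$. This is a finite-input model of the sentence.\qed
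\end{proof}

\subsection{States as Classifiers}

In the multi-classifier models of \cite{LL}, the states are the classifiers themselves. Call a system \emph{extensional} if distinct states carry distinct classifiers. For \plc\ this requirement does not affect satisfiability. With two agents it does, which is why Definition~\ref{def:sys} omits it. The proof adapts the spy-point technique of hybrid logic \cite{BS}.

\begin{theorem}\label{thm:undec}
With two agents, satisfiability in extensional systems and satisfiability in extensional finite-input systems are both undecidable. This holds already for sentences without $\mu$ and $\allnext$.
\end{theorem}
\begin{proof}
No recursive set separates the tile sets that tile a torus from those that do not tile $\mathbb N\times\mathbb N$ \cite{GK}. Given a tile set, take a feature $b$ and \emph{marker} features $r_h$, $r_v$ and $r_\tau$ for each tile $\tau$. Let $r$ be the disjunction of the markers. For $d\in\{h,v\}$, put
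\begin{align*}
\mathit{main}&=\allins(\tv0\vee(\tv1\wedge\neg r)), & \mathit{top}&=\allins\tv1,\\
\Box_d\psi&=\K_1(\someins(r_d\wedge\tv1)\to\K_2(\mathit{main}\to\psi)), & \mathit{tile}_\tau&=\hK_1\someins(r_\tau\wedge\tv1).
\end{align*}
Each $\Box_d$ is the box of a relation between states that does not depend on the instance. Let $\chi$ be the conjunction of:
\begin{enumerate}
\item $\Diamond_d\top\wedge\Box_d\hK_1\hK_2\mathit{top}$, for $d\in\{h,v\}$;
\item $b\to(\ell\to\Box_v\ell)\wedge(\Diamond_h\ell\to\Box_h\ell\wedge\Box_v\Box_h\ell)$, for $\ell\in\{\tv0,\tv1\}$, and the same formulas with $\neg b$ in place of $b$ and with $h$ and $v$ exchanged;
\item a formula saying that exactly one $\mathit{tile}_\tau$ holds, and that it matches the tiles of all $h$-successors horizontally and of all $v$-successors vertically.
\end{enumerate}
Consider the sentence $\mathit{top}\wedge\hK_2\hK_1\mathit{main}\wedge\K_2\K_1(\mathit{main}\to\allins\chi)$.

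Suppose that it holds at a state $w_0$ of an extensional system. Let $U$ be the nonempty set of $\mathit{main}$ states reached from $w_0$ by $\sim_2$ followed by $\sim_1$. Only $w_0$ satisfies $\mathit{top}$, so by (1) the set $U$ is closed under successors. By (2), all $h$-successors of a state $w\in U$ carry the same classifier. So there is exactly one, $h(w)$, and likewise exactly one $v$-successor $v(w)$.

By (2) again, the classifiers of $h(v(w))$ and $v(h(w))$ both agree with that of $h(w)$ on the instances containing $b$. On the other instances they both agree with that of $v(w)$. Hence $h(v(w))=v(h(w))$. By (3), the tiles of the states $h^i(v^j(w))$ tile $\mathbb N\times\mathbb N$.

Now suppose that the tiles cover the torus $\mathbb Z_k\times\mathbb Z_k$. Take distinct instances $s_i$ containing $b$ and $s'_j$ not containing $b$, for $i,j\in\mathbb Z_k$, all without markers. Add a singleton instance for each marker.

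For each cell $(i,j)$, with tile $\tau$, take a main state, an $h$-state, a $v$-state and a tile state. All four classifiers output $1$ on $s_i$ and $s'_j$. The last three also output $1$ on $\{r_h\}$, $\{r_v\}$ and $\{r_\tau\}$, respectively. All other outputs are $0$. Add a state $w_0$ with the constant classifier $1$.

The $\sim_1$-classes are $\{w_0\}$ and the sets of four states of a cell. The main state of $(i,j)$ forms a $\sim_2$-class with the $h$-state of $(i-1,j)$ and the $v$-state of $(i,j-1)$. The tile states and $w_0$ form one more $\sim_2$-class. This system is extensional and finite-input. Its $h$- and $v$-successors are those of the torus, and the sentence holds at $w_0$.

A decision procedure for either problem would thus separate the two classes of tile sets.\qed
\end{proof}

\section{Application}\label{sec:app}

\subsection{An Example of Retraining}

A lender screens applications with a classifier that outputs $1$ for acceptance and $0$ for rejection. The classifier is retrained from time to time, and the lender discloses some information to an auditor $i$. A step of $\to$ is one round of this process.

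The auditor understands a finite set $X$ of features. The classifier may use further features, and we do not know how many. Suppose that a sentence $\mathit{Spec}$ describes the process and that a sentence $\psi$ is a desired guarantee. Then $\psi$ follows from $\mathit{Spec}$, for every finite input space, exactly when $\mathit{Spec}\to\psi$ is finitely valid. By Theorem~\ref{thm:main} this can be decided.

\subsection{Explanations over Time}

Liu and Lorini \cite{LL} define a formula $\mathtt{AXp}(\lambda,x)$ for abductive explanation. It says that the conjunction of literals $\lambda$ holds of the current instance and is a prime implicant for the output $x$. They call the explanation subjective when the agent knows this formula. So the auditor can explain the rejection of the current instance when
\[
\mathtt{Expl}=\textstyle\bigvee_{\lambda}\K_i\mathtt{AXp}(\lambda,0)
\]
holds, where $\lambda$ ranges over the conjunctions of literals over $X$.

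For sentences $\alpha$ and $\beta$, put
\[
\mathtt{Fair}(\alpha,\beta)=\neg\mu Z.\Big(\somenext Z\vee\nu Y.\mu Y'.\big(\neg\beta\wedge((\alpha\wedge\somenext Y)\vee\somenext Y')\big)\Big).
\]
This says that on every infinite $\to$-path, if $\alpha$ holds infinitely often, then so does $\beta$. The guarantee quoted in the introduction is $\allins\mathtt{Fair}(\tv0,\mathtt{Expl})$.

\begin{example}\label{ex:fair}
The following sentence passes from a guarantee for each applicant to a guarantee for the whole process:
\[
\allins\mathtt{Fair}(\tv0,\mathtt{Expl})\to\mathtt{Fair}(\someins\tv0,\someins\mathtt{Expl}).
\]
It is finitely valid. If a path contains infinitely many rejections and $S$ is finite, then one instance is rejected infinitely often, and its rejection is explained infinitely often.

It fails when $S$ is infinite. Take distinct features $p_0,p_1,\dots$ outside $X$ and the instances $\{p_k\}$. Let the states be $0\to1\to2\to\cdots$, with each $\sim_i$ the identity. Let $f_k$ reject $\{p_k\}$ and accept all other instances. Each instance is rejected only once, so the antecedent holds. All instances agree on $X$, so no rejection has an explanation over $X$, and the consequent fails.
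\end{example}

A procedure for arbitrary input spaces would thus refute this guarantee with a counterexample that no real classifier can exhibit.

\section{Dynamic Extension}\label{sec:dyn}

We finally add the updates of \cite{LL}, which in our setting are public. The language $\lang^{\mathit{dyn}}$ allows $[\theta]\psi$ for sentences $\theta$ and $\psi$. Let $\Gamma^\theta$ be the restriction of $\Gamma$ to the set $W^\theta$ of states satisfying $\allins\theta$, with $S$ unchanged. Then
\[
(\Gamma,s,w)\models[\theta]\psi\quad\text{iff}\quad w\notin W^\theta\ \text{ or }\ (\Gamma^\theta,s,w)\models\psi .
\]
For example, $[\lambda\to\tv0]\mathtt{Expl}$ says that the auditor can explain the current rejection once the lender has announced that $\lambda$ always leads to rejection.

\begin{theorem}
Finite satisfiability of $\lang^{\mathit{dyn}}$-sentences is decidable.
\end{theorem}
\begin{proof}
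Let $\theta$ and $\psi$ be free of updates. Obtain $\psi^\theta$ from $\psi$ by the clauses
\[
(\K_i\alpha)^\theta=\K_i(\allins\theta\to\alpha^\theta),\qquad(\allnext\alpha)^\theta=\allnext(\allins\theta\to\alpha^\theta),
\]
leaving atoms and variables unchanged and commuting with all other operators. This keeps variables positive, and $\allins$ is still applied only to sentences.

By induction on $\psi$, the set $\sem{\psi^\theta}^s_\eta\cap W^\theta$ is the value of $\psi$ in $\Gamma^\theta$ under the assignment $Z\mapsto\eta(Z)\cap W^\theta$. For $\mu$, apply the induction hypothesis to each approximant of the fixpoint. Hence $[\theta]\psi$ is equivalent to $\allins\theta\to\psi^\theta$ in every system. We eliminate updates from the inside out and apply Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Conclusion}

We have shown that reasoning about black box classifiers with several agents, time and nested fixpoints is decidable over finite input spaces, provided that quantification over instances is applied only to sentences. The proof rests on a general fact about token games: a player who defeats every finite population can do so while seeing only the order in which the occupied places first occur. We have also shown that states must be kept distinct from classifiers once there are two agents.

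Three questions remain. Our complexity bounds do not match, and we do not know whether finite satisfiability is in 2EXPTIME. We have given no Hilbert-style axiomatics for the finitely valid sentences. Finally, our proof bounds the number of instances in a smallest model only through Graham--Rothschild numbers, and we do not know whether an elementary bound holds.

\begin{thebibliography}{99}

\bibitem{AHKMW} Artale, A., Hampson, C., Kontchakov, R., Mazzullo, A., Wolter, F.: Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165 (2025)

\bibitem{ALT} Artale, A., Lutz, C., Toman, D.: A description logic of change. In: IJCAI (2007)

\bibitem{BDGGG} Bertrand, N., Dewaskar, M., Genest, B., Gimbert, H., Godbole, A.A.: Controlling a population. Logical Methods in Computer Science \textbf{15}(3) (2019)

\bibitem{BS} Blackburn, P., Seligman, J.: Hybrid languages. Journal of Logic, Language and Information \textbf{4} (1995)

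\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. Journal of the ACM \textbf{28} (1981)

\bibitem{DH} Darwiche, A., Hirth, A.: On the reasons behind decisions. In: ECAI (2020)

\bibitem{EJ} Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and determinacy. In: FOCS (1991)

\bibitem{GKWZ} Gabbay, D.M., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)

\bibitem{GR} Graham, R.L., Rothschild, B.L.: Ramsey's theorem for $n$-parameter sets. Transactions of the AMS \textbf{159} (1971)

\bibitem{GK} Gurevich, Y., Koryakov, I.O.: Remarks on Berger's paper on the domino problem. Siberian Mathematical Journal \textbf{13} (1972)

\bibitem{HK} Hazard, E., Kuperberg, D.: Explorable automata. In: CSL (2023)

\bibitem{HWZ00} Hodkinson, I., Wolter, F., Zakharyaschev, M.: Decidable fragments of first-order temporal logics. Annals of Pure and Applied Logic \textbf{106} (2000)

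\bibitem{HWZ02} Hodkinson, I., Wolter, F., Zakharyaschev, M.: Decidable and undecidable fragments of first-order branching temporal logics. In: LICS (2002)

\bibitem{INM} Ignatiev, A., Narodytska, N., Marques-Silva, J.: Abduction-based explanations for machine learning models. In: AAAI (2019)

\bibitem{Klarlund} Klarlund, N.: Progress measures, immediate determinacy, and a subset construction for tree automata. Annals of Pure and Applied Logic \textbf{69} (1994)

\bibitem{LL} Liu, X., Lorini, E.: A logic of ``black box'' classifier systems. In: WoLLIC (2022). arXiv:2210.07161

\bibitem{Miller} Miller, T.: Explanation in artificial intelligence: insights from the social sciences. Artificial Intelligence \textbf{267} (2019)

\bibitem{NS} Naor, M., Stockmeyer, L.: What can be computed locally? SIAM Journal on Computing \textbf{24} (1995)

\bibitem{Rabin} Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Transactions of the AMS \textbf{141} (1969)

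\bibitem{SWZ} Sturm, H., Wolter, F., Zakharyaschev, M.: Monodic epistemic predicate logic. In: JELIA. LNCS, vol.~1919 (2000)

\bibitem{Vardi} Vardi, M.Y.: Reasoning about the past with two-way automata. In: ICALP (1998)

\bibitem{Zielonka} Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoretical Computer Science \textbf{200} (1998)

\end{thebibliography}
\end{document}
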